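# The Limit of Tractable Safe Approximation for Two-Stage Stochastic Programs with Independent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order cone model of Chen, Sim, Sun and Zhang bounds the expected recourse cost through means, covariances and supports, without using independence. We determine how much any efficient method can gain from independence in two-stage linear programs without chance constraints. A safe bound has *inflation factor* $\kappa$ if, up to an additive sampling tolerance, it is at most the optimal worst case cost with all uncertainties multiplied by $\kappa$.

For every fixed closed convex family of zero mean marginal distributions on a bounded interval, we find the exact threshold. Every larger factor is attained by a sampled linear program, and no smaller factor is attained in randomized polynomial time unless NP ⊆ BPP. For standard deviation $\sigma$ and support $[-\underline z,\bar z]$, the threshold is $\sqrt{1+\frac12\ln(\underline z\bar z/\sigma^2)}$. For $N$ uncertainties with known variances and unknown supports, it is asymptotic to $\sqrt{\frac12\ln N}$. For projects whose nonnegative durations are nondecreasing affine functions of $N$ independent, possibly shared, uncertainties, the best ordinary approximation ratio is asymptotic to $\frac12\sqrt{\ln N}$, under the same complexity assumption.

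## 1 Introduction

Chen, Sim, Sun and Zhang [6] approximate stochastic programs by combining deflected linear decision rules with a bound $h$ on the expected negative part of an affine function. Their objective bound is valid for every distribution with a given mean, covariance and support. In their project management application the primitive uncertainties are also independent, but the bound cannot profit from this. We ask how far it can be improved if any polynomial time method is allowed.

Independence is easy to exploit for some kinds of marginal information. Given means and supports, one product distribution is worst for all convex costs (Madansky [16]). The same holds if mean absolute deviations are also given (Ben-Tal and Hochman [2]), a fact that Postek et al. [18] develop into an optimization method. Given variances, the worst distribution depends on the cost. Chen and Sim [5] and Chen, Sim and Xu [7] capture part of the effect of independence through exponential moments, and Li and Prokhorov [15] treat a single sum. On grid networks with a known common distribution, Baslingker, Spivak and Virág [1] determine the order of the expected longest path.

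Existing hardness results concern other sources of difficulty. Those of Dyer and Stougie [10] and Hanasusanto, Kuhn and Wiesemann [13] concern exact or highly accurate integration under a known distribution, where moderate accuracy is available by sampling (Shapiro and Nemirovski [20]). The NP-hardness result of Bertsimas et al. [4] concerns moment sets that allow dependence. We know of no earlier approximation threshold for independent, partially specified uncertainties.

We show that a classical construction is optimal for two-stage problems without chance constraints. Replace each uncertainty by the *envelope*, the least distribution that dominates all its possible marginals in convex order, and then sample. The price is the factor by which some permitted marginal must be enlarged to dominate the envelope. Our main result is that, for every fixed closed convex family of zero mean marginals on a bounded interval, beating this factor is NP-hard. Unless NP ⊆ BPP, factors arbitrarily close to one are therefore attainable only when a single marginal is worst for all convex costs, as in [2, 16].

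For known variance and support, the expected excess function of the envelope is exactly the one dimensional bound $h$ of [6]. The threshold is the standard deviation of the envelope divided by $\sigma$. For supports of three standard deviations on each side it is $1.448\ldots$, whereas the model of [6] can require a factor of order $\sqrt{N/\ln N}$.

The envelope is not new. It is the stop-loss ordered maximum of actuarial science, and Proposition 2 below is essentially classical (see Hürlimann [14] and Müller and Stoyan [17]). Without a support it is a scaled Student distribution (see Das, Dhara and Natarajan [8]). Our reduction uses the Label Cover theorem of Dinur and Steurer [9] and the standard method of decoding short lists of labels (see Feige [11]). The idea of turning the gap of a relaxation into a matching hardness result appears in Raghavendra [19] and Guruswami et al. [12]. The new step is to encode labels in the shapes of marginal distributions and to read them with order statistics.

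Section 2 sets up the model. Section 3 gives the upper bounds and Section 4 the matching lower bounds. Section 5 treats project management, and Section 6 states what remains open.

**Notations** Random quantities carry a tilde. We write $x^+=\max\{x,0\}$, $e_k$ for the $k$th unit vector, and $\tilde u$ for a uniform variable on $(0,1)$. The convex order $\tilde y\preceq\tilde z$ means that $\mathrm E f(\tilde y)\le \mathrm E f(\tilde z)$ for all convex $f$. In algorithms, real numbers and probabilities are rounded to polynomially many bits, with the error absorbed in the sampling tolerance.

## 2 A Two-Stage Model with Independent, Partially Specified Uncertainties

We consider Model (5) of [6] without its chance constrained variables. The cost of a first stage decision $x$ under outcome $z\in\Re^N$ is

$$F(x,z)=c'x+\min\{d'w:\ U(z)x+Ww=r(z),\ w_i\ge0\ \ \forall i\in I\}.$$

Here $U$ and $r$ are affine, the data are rational, and $x$ ranges over a nonempty polytope $X$. We assume that $F$ is finite on $X\times\Re^N$. Under semi-complete recourse, this holds if the recourse cost is bounded below and the equations are solvable. The function $F$ is convex in $x$ and convex in $z$. The input includes a number $\Lambda\ge1$ such that $|F(x,z)-F(x,z')|\le\Lambda\|z-z'\|_1$ for all $x\in X$.

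**Definition 1** *A marginal family $\mathcal F$ is a set of distributions on $\Re$, each with mean zero and variance at most one, that is closed under mixtures and weak limits and contains a nondegenerate distribution. It is bounded if its members share a bounded support interval.*

The variance bound only fixes units, since separate scale factors for the uncertainties can be absorbed in the data. For convex $f$, let

$$\Phi_\kappa(f)=\sup\{\mathrm E f(\kappa\tilde z):\ \tilde z_1,\dots,\tilde z_N\text{ independent, each with distribution in }\mathcal F\}.$$

The marginals may differ from one another. We put $Z_\kappa(x)=\Phi_\kappa(F(x,\cdot))$ and $Z_\kappa=\inf_{x\in X}Z_\kappa(x)$. The problem to be solved has value $Z_1$.

**Definition 2** *An algorithm has inflation factor $\kappa\ge 1$ if, given an instance and $\epsilon\in(0,1)$, it runs in time polynomial in the input length and $\Lambda/\epsilon$, and with probability at least $3/4$ returns $\hat x\in X$ and $\hat Z$ such that*

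$$Z_1(\hat x)\le\hat Z\le Z_\kappa+\epsilon .$$

Measuring conservativeness by enlarging the uncertainty is customary in robust optimization (see Ben-Tal, Nemirovski and Roos [3]).

**Example 1: Variance and support**

For $a,b\in(0,\infty]$ with $ab\ge1$, let $\mathcal M(a,b)$ consist of the distributions on $[-a,b]$ with mean zero and variance at most one. In the notation of [6], $a=\underline z/\sigma$ and $b=\bar z/\sigma$. For finite $a,b$, requiring variance exactly one gives the same $\Phi_\kappa$. Indeed, mixing with the zero mean distribution on $\{-a,b\}$ raises the variance to one and lowers no convex expectation.

**Example 2: Forward and backward deviations**

Bounds on the deviation measures in [6] are upper bounds on $\mathrm E\exp(t\tilde z)$ for each $t$. They are preserved by mixtures and weak limits. Adding positive deviation bounds to Example 1 therefore gives another marginal family.

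**Example 3: The cost of using covariance alone**

Take $\mathcal M(a,b)$ with $a,b\ge1$. Let $v_1,\dots,v_N$ be the rows of a Hadamard matrix, and let $f(z)=\max_i|v_i'z|$. The uniform distribution on the vectors $\pm v_i$ has mean zero, identity covariance and $\mathrm Ef=N$. Model (26) of [6] is valid for this distribution, so its value is at least $N$.

For independent uncertainties, symmetrization and the maximal inequality for sums of random signs give

$$\mathrm Ef(\kappa\tilde z)\le2\kappa\sqrt{2\ln(2N)}\ \mathrm E\|\tilde z\|_2\le\kappa\sqrt{8N\ln(2N)}.$$

The inflation factor of that model is thus at least $\sqrt{N/(8\ln(2N))}$.

## 3 Approximation via the Envelope Distribution

### 3.1 The envelope

For a zero mean distribution $P$, let $G_P(p)$ be the integral over $[0,p]$ of its nonincreasing quantile function. Then $G_P'(\tilde u)$ has distribution $P$, and

$$G_P(p)=\inf_t\{tp+\mathrm E_P(\tilde z-t)^+\}.\tag{1}$$

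We use two standard facts [17]. Among zero mean distributions, the convex order is the pointwise order of the functions $G_P$. Also, two vectors with independent components are in convex order if their corresponding components are.

A marginal family is weakly compact. On it, $P\mapsto G_P(p)$ is continuous, because the variance bound gives uniform integrability. Define

$$G(p)=\max_{P\in\mathcal F}G_P(p),\qquad \kappa(\mathcal F)=\min\{\kappa:\ G\le\kappa G_P\text{ for some }P\in\mathcal F\},$$

with $\min\emptyset=\infty$. By (1), $G_P(p)$ is jointly concave in $(P,p)$, so $G$ is concave. By nondegeneracy and the Cauchy–Schwarz inequality, $0<G(p)\le\sqrt{p(1-p)}$ on $(0,1)$. We call the zero mean variable $\tilde\xi=G'(\tilde u)$ the *envelope* of $\mathcal F$.

We have $\kappa(\mathcal F)=1$ exactly when $\mathcal F$ has a largest element in convex order. If $\mathcal F$ is bounded, then $\kappa(\mathcal F)$ is finite, because $G$ and any nonzero $G_P$ both lie between positive multiples of $\min\{p,1-p\}$.

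**Proposition 1** *Let $\tilde\xi$ be a vector of independent envelopes, and suppose $\kappa(\mathcal F)<\infty$. For every convex Lipschitz $f$,*

$$\Phi_1(f)\le\mathrm Ef(\tilde\xi)\le\Phi_{\kappa(\mathcal F)}(f).$$

**Proof :** Every $\tilde z_k$ with distribution in $\mathcal F$ satisfies $\tilde z_k\preceq\tilde\xi_k$. One of them satisfies $\tilde\xi_k\preceq\kappa(\mathcal F)\tilde z_k$. Both relations pass to independent vectors. ∎

**Proposition 2** *For $\mathcal M(a,b)$,*

$$G(p)=\min\{bp,\ \sqrt{p(1-p)},\ a(1-p)\},\qquad 0<p<1.\tag{2}$$

*If $a$ and $b$ are finite, then $\kappa(\mathcal M(a,b))^2=\mathrm{Var}(\tilde\xi)=1+\frac12\ln(ab)$.*

**Proof :** Each term in (2) bounds $G_P(p)$. If $m$ is their minimum, the distribution with value $m/p$ with probability $p$, and value $-m/(1-p)$ otherwise, belongs to the family and attains $m$.

The minimum changes branch at $p_1=1/(1+b^2)$ and $p_2=a^2/(1+a^2)$. Hence

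$$\mathrm{Var}(\tilde\xi)=b^2p_1+a^2(1-p_2)+\int_{p_1}^{p_2}\Big(\frac1{4p(1-p)}-1\Big)dp=1+\tfrac12\ln(ab).$$

Dividing $\tilde\xi$ by its standard deviation gives a member of the family. Conversely, $\tilde\xi\preceq\kappa\tilde z$ with $\mathrm{Var}(\tilde z)\le1$ forces $\mathrm{Var}(\tilde\xi)\le\kappa^2$. ∎

To relate the envelope to Theorem 3 of [6], substitute

$$\tfrac12\big(\mu+\sqrt{\mu^2+\nu^2}\big)=\max\{p\mu+m\nu:\ m^2\le p(1-p)\}$$

into the definition of $h(t,-1)$, and exchange minimum and maximum. The four multipliers there enforce $-ap\le m\le bp$ and $-b(1-p)\le m\le a(1-p)$. Thus

$$h(t,-1)=\max_p\{G(p)-tp\}=\mathrm E(\tilde\xi-t)^+.$$

Using the envelope therefore amounts to applying $h$ to each primitive uncertainty, where [6] applies it to each decision rule.

### 3.2 Bounded supports

We first record the usual sampling estimate (see [20]).

**Lemma 1** *Let $\|\tilde\zeta\|_1\le R$. An independent sample of size polynomial in the input length, $R$ and $\Lambda/\epsilon$ estimates $\mathrm EF(x,\tilde\zeta)$ within $\epsilon$, simultaneously for all $x\in X$, with probability at least $0.9$.*

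**Proof :** For fixed $x$, the variable $F(x,\tilde\zeta)$ lies within $\Lambda R$ of $F(x,0)$, so Hoeffding's inequality applies. By linear programming duality, $F(\cdot,z)$ has Lipschitz constant at most $(1+R)2^L$ on $X$ when $\|z\|_1\le R$. Here $L$ is polynomial in the input length, and we may assume that $X$ has diameter at most $2^L$. A sufficiently fine net of $X$ therefore has polynomial log-cardinality. A union bound over this net completes the proof. ∎

**Theorem 1** *Fix a bounded marginal family $\mathcal F$ and $\kappa>\kappa(\mathcal F)$. There is an algorithm with inflation factor $\kappa$ that solves one sampled linear program.*

**Proof :** Put $\lambda=\kappa/\kappa(\mathcal F)>1$. For each $p\in[0,1]$ there is a rational affine function that is at least $G$ on $[0,1]$ and at most $\lambda G$ near $p$. At an interior point, raise a supporting line slightly and round it. At an endpoint, use a line through that endpoint slightly steeper than the tangent, whose slope is finite and nonzero.

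By compactness, the minimum $\hat G$ of finitely many such functions satisfies $G\le\hat G\le\lambda G$. The variable $\hat G'(\tilde u)$ has a fixed finite rational distribution. Let $\tilde\zeta$ consist of $N$ independent copies. As in Proposition 1,

$$Z_1(x)\le\mathrm EF(x,\tilde\zeta)\le Z_\kappa(x).$$

Apply Lemma 1 with tolerance $\epsilon/2$, minimize the sample average by linear programming, and add $\epsilon/2$ to the optimal value. ∎

### 3.3 Unknown supports

The envelope of $\mathcal M(\infty,\infty)$ has infinite variance. However, deviations much larger than $\sqrt N$ seldom occur together, so they can be treated one coordinate at a time.

**Theorem 2** *For $\mathcal M(\infty,\infty)$ there is an algorithm with inflation factor at most $\sqrt{\frac12\ln N}+24$.*

**Proof :** Let $R=2\sqrt N$ and $\mathcal S=\{2R,4R,8R,\dots\}$. Let $\tilde\xi$ consist of independent envelopes of $\mathcal M(2R,2R)$. Their standard deviation is $\kappa_0=\sqrt{1+\frac12\ln(16N)}$. Put $\kappa=\kappa_0+22$. For convex Lipschitz $f$, define $g(z)=f(\kappa z/11)$ and

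$$D_k=\sup_{s\in\mathcal S}\frac{g(se_k)+g(-se_k)-2g(0)}{2s^2},\qquad J=g(0)+10\sum_kD_k,$$

$$B(f)=\frac{\kappa_0}{\kappa}\,\mathrm Ef\Big(\frac{\kappa}{\kappa_0}\tilde\xi\Big)+\frac{22}{\kappa}J .$$

We claim that $\Phi_1(f)\le B(f)\le\Phi_\kappa(f)$.

For the first inequality, take any permitted $\tilde z$. Clip each coordinate to $[-R,R]$ to obtain $\tilde y$, and let $\tilde w=\tilde z-\tilde y$. Since $\mathrm E\tilde y+\mathrm E\tilde w=0$, convexity gives

$$\mathrm Ef(\tilde z)\le\frac{\kappa_0}{\kappa}\mathrm Ef\Big(\frac\kappa{\kappa_0}(\tilde y-\mathrm E\tilde y)\Big)+\frac{22}\kappa\mathrm Eg\Big(\frac{\tilde w-\mathrm E\tilde w}2\Big).$$

The marginals of $\tilde y-\mathrm E\tilde y$ belong to $\mathcal M(2R,2R)$, so Proposition 1 bounds the first term.

For the second term, let $\tilde t_k=0$ if $|\tilde z_k|\le R$. Otherwise, obtain $\tilde t_k$ by rounding $|\tilde z_k|$ up to $\mathcal S$. Then

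$$|\tilde w_k|\le\tilde t_k,\qquad \mathrm E\tilde t_k^2\le4,\qquad \mathrm P(\tilde t_k\ne0)\le\frac1{4N}.$$

Let $\tilde r_k$ be independent fair signs. The average of a convex function over signs is nondecreasing in each magnitude. Together with symmetrization, this gives

$$\mathrm Eg\big((\tilde w-\mathrm E\tilde w)/2\big)\le\mathrm Eg\Big(\sum_k\tilde r_k\tilde t_ke_k\Big).$$

Let $\tilde m\ge1$ be the least power of two that is at least the number of nonzero $\tilde t_k$. By convexity,

$$g\Big(\sum_k\tilde r_k\tilde t_ke_k\Big)-g(0)\le\frac1{\tilde m}\sum_k\big(g(\tilde m\tilde r_k\tilde t_ke_k)-g(0)\big).$$

The average of the right side over signs is at most $\sum_kD_k\tilde m\tilde t_k^2$. Independence gives $\mathrm E(\tilde m\tilde t_k^2)\le2(1+\frac14)\cdot4=10$. This proves $\Phi_1(f)\le B(f)$.

For the second inequality, note that $\tilde\xi/\kappa_0$ is permitted, so it suffices to show $J\le\Phi_\kappa(f)$. Choose $s_k\in\mathcal S$. Let the independent variables $\tilde\zeta_k$ equal $\pm s_k$ with probability $1/(2s_k^2)$ each, and zero otherwise. They have variance one, and any $N-1$ of them all vanish with probability at least $15/16$.

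Subtract from $g$ a supporting affine function at zero, obtaining a convex $g_0\ge0$ with $g_0(0)=0$. Then

$$\mathrm Ef(\kappa\tilde\zeta)-g(0)=\mathrm Eg_0(11\tilde\zeta)\ge11\cdot\frac{15}{16}\sum_k\frac{g_0(s_ke_k)+g_0(-s_ke_k)}{2s_k^2}.$$

Taking suprema over the $s_k$ proves the claim.

Now let $f=F(x,\cdot)$, and write

$$J=\sum_k\sup_{s\in\mathcal S}\Big\{\Big(\frac1N-\frac{10}{s^2}\Big)g(0)+\frac5{s^2}\big(g(se_k)+g(-se_k)\big)\Big\}.$$

All coefficients are nonnegative. For $S\ge2R$, dropping the values $s>S$ changes $J$ by at most $N\kappa\Lambda/S$. Choose $S$ to make this at most $\epsilon/4$, and use Lemma 1 with tolerance $\epsilon/4$ for the expectation in $B$. Minimizing the result over $X$ is a linear program of polynomial size. We add $\epsilon/2$ to its value. ∎

## 4 Lower Bounds via Label Cover

### 4.1 Encoding labels in marginal distributions

A Label Cover instance of size $n$ is a bipartite graph with at most $n$ vertices and edges, together with a label set contained in $\{0,\dots,n-1\}$. Each edge $e=(u,v)$ has a rational weight $w_e\ge0$ and a possibly partial map $\pi_e$ on labels. The weights sum to one. Labels $\alpha_u$ on the left and $\beta_v$ on the right satisfy $e$ if $\pi_e(\alpha_u)=\beta_v$. The *value* is the largest total weight that a labeling satisfies.

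**Theorem 3** *(Dinur and Steurer [9]) For every constant $c>0$, it is NP-hard to distinguish Label Cover instances of size $n$ with value $1$ from those with value at most $(\ln n)^{-c}$.*

We take $c=4$ and call the two cases *satisfiable* and *unsatisfiable*. We may assume that $n$ is large.

Fix a marginal family $\mathcal F$ and a prime $q\in[n,2n]$. The construction uses an integer $M$ and a number $\Gamma\ge1$. For each $i\in\mathbb Z_q$, it also uses a multiple $p_i\in(0,1)$ of $1/M$ and a rational $g_i$, such that

$$G(p_i)\le g_i,\qquad\sqrt{p_i(1-p_i)}\le\Gamma g_i,\qquad Mp_i(1-p_i)\ge n^4.\tag{3}$$

Let $S_j(y)$ be the sum of the $j$ largest entries of $y\in\Re^M$. Define the *tests*

$$\phi_i(y)=\frac{S_{p_iM}(y)}{Mg_i},\qquad\text{and put}\qquad \theta=\max_{P\in\mathcal F}\frac1q\sum_i\frac{G_P(p_i)}{g_i}.$$

When $g_i$ is close to $G(p_i)$, a marginal chosen for test $i$ scores nearly one on it. No marginal has expected score above $\theta$ on a random test.

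Let $\Omega$ be the set of the $q^2$ affine maps $\omega:\mathbb Z_q\to\mathbb Z_q$. For uniform $\omega$, the values $\omega(\beta)$ are uniform and pairwise independent. For each right vertex $v$ and each $\omega\in\Omega$, introduce a block $z^{v,\omega}$ of $M$ primitive uncertainties. Thus $N\le4n^3M$. Define

$$s_v(\beta)=\frac1{q^2}\sum_{\omega\in\Omega}\phi_{\omega(\beta)}(z^{v,\omega}),\qquad f(z)=\sum_u\max_\alpha\sum_{e=(u,v)}w_e\,s_v(\pi_e(\alpha)).\tag{4}$$

A term is zero if $\pi_e(\alpha)$ is undefined.

The function $f$ is convex, nondecreasing and positively homogeneous. It is also a longest path length. To obtain $S_j(y)$, use the grid with nodes $(k,l)$, where $0\le k\le j$ and $0\le l\le M-j$. Give the arc from $(k,l)$ to $(k+1,l)$ length $y_{k+l+1}$, and the arc to $(k,l+1)$ length zero. The sums and maxima in (4) are series and parallel compositions of scaled copies of these grids.

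Hence $f$ is the optimal value of a recourse problem of size polynomial in $n$ and $M$, with node times and arc slacks as in Model (30) of [6]. Recourse is semi-complete because the network is acyclic. By (3), we may take $\Lambda=\Gamma$.

**Proposition 3**

(a) *In the satisfiable case, $\Phi_1(f)\ge(1-1/n)\min_iG(p_i)/g_i$.*

(b) *In the unsatisfiable case, $\Phi_1(f)\le\theta+(2\Gamma+2)/\ln n$.*

**Proof :** (a) Consider a block $\tilde y$ of independent entries $\tilde y_k=G_P'(\tilde u_k)$, and let $j=pM$. Put $\tilde A=\{k:\tilde u_k\le p\}$. Given $\tilde A$, an entry has mean $G_P(p)/p$ inside $\tilde A$ and mean $-G_P(p)/(1-p)$ outside it. Select $j$ entries by a rule depending only on $\tilde A$, taking as many as possible from $\tilde A$. This shows that

$$\mathrm ES_j(\tilde y)\ge MG_P(p)-\frac{G_P(p)}{p(1-p)}\mathrm E(j-|\tilde A|)^+\ge MG_P(p)\Big(1-\frac1{2\sqrt{Mp(1-p)}}\Big).$$

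The last step holds because $|\tilde A|$ has mean $j$ and variance $Mp(1-p)$.

Take a labeling of value one. In block $(v,\omega)$, give all entries a distribution attaining $G(p_i)$, where $i=\omega(\beta_v)$. Choosing $\alpha=\alpha_u$ in (4) and using (3) proves (a).

(b) Fix any independent marginals in $\mathcal F$. Let $P_{v,\omega}\in\mathcal F$ be the average of the $M$ marginals in block $(v,\omega)$. For every $t$ we have $S_j(y)\le jt+\sum_k(y_k-t)^+$. Taking expectations and using (1) gives

$$\mathrm Es_v(\beta)\le\bar s_v(\beta):=\frac1{q^2}\sum_\omega\frac{G_{P_{v,\omega}}(p_{\omega(\beta)})}{g_{\omega(\beta)}}\in[0,1].$$

The function $S_j$ is 1-Lipschitz in each coordinate, so its variance is at most $M$ by the Efron–Stein inequality. By (3), each test, and hence each $s_v(\beta)$, has standard deviation at most $\Gamma/n^2$. There are at most $n$ labels, so $\mathrm E\max_\beta(s_v(\beta)-\bar s_v(\beta))^+\le\Gamma/n$. Therefore

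$$\mathrm Ef(\tilde z)\le\max_{(\alpha_u)}\sum_{e=(u,v)}w_e\,\bar s_v(\pi_e(\alpha_u))+\frac\Gamma n.\tag{5}$$

We next show that few labels can score much more than $\theta$. In $L^2[0,1]$, let

$$\psi_i=\frac{\mathbf 1_{[0,p_i]}-p_i}{g_i},\qquad\bar\psi=\frac1q\sum_i\psi_i .$$

Then $\|\psi_i\|\le\Gamma$. For every $P\in\mathcal F$,

$$\|G_P'\|\le1,\qquad\langle G_P',\psi_i\rangle=G_P(p_i)/g_i,\qquad\langle G_P',\bar\psi\rangle\le\theta.\tag{6}$$

For any set $L$ of $\ell$ labels, (6) and the Cauchy–Schwarz inequality give

$$\frac1\ell\sum_{\beta\in L}\bar s_v(\beta)\le\theta+\frac1{q^2}\sum_\omega\Big\|\frac1\ell\sum_{\beta\in L}(\psi_{\omega(\beta)}-\bar\psi)\Big\|\le\theta+\frac\Gamma{\sqrt\ell}.\tag{7}$$

For the last step, average the squared norm over $\omega$. Its cross terms vanish by pairwise independence.

Take $\ell=\lceil\ln^2n\rceil$. Let $L_v$ consist of the $\ell$ labels with the largest $\bar s_v$, or of all labels if there are fewer. By (7), each label outside $L_v$ has $\bar s_v(\beta)\le\theta+\Gamma/\sqrt\ell$.

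For any left labeling, the edges with $\pi_e(\alpha_u)\in L_v$ have total weight at most $\ell/\ln^4n$. Otherwise, choosing each $\beta_v$ uniformly from $L_v$ would satisfy expected weight greater than $1/\ln^4n$. Substituting into (5) gives

$$\mathrm Ef(\tilde z)\le\theta+\frac\Gamma{\sqrt\ell}+\frac\ell{\ln^4n}+\frac\Gamma n\le\theta+\frac{2\Gamma+2}{\ln n}.\qquad∎$$

### 4.2 The envelope is optimal

**Theorem 4** *Fix any marginal family $\mathcal F$ and $1\le\kappa<\kappa(\mathcal F)$. No algorithm has inflation factor $\kappa$ unless NP ⊆ BPP.*

**Proof :** For each $P\in\mathcal F$ there is a rational $p\in(0,1)$ with $\kappa G_P(p)<G(p)$. This condition is open in $P$. By compactness, there are finitely many rationals $r_1,\dots,r_m\in(0,1)$ such that

$$\theta_0:=\max_{P\in\mathcal F}\min_j\frac{G_P(r_j)}{G(r_j)}<\frac1\kappa .$$

Consider the vectors in $\Re^m$ lying componentwise below $(G_P(r_j)/G(r_j))_j$ for some $P\in\mathcal F$. They form a convex set, because $G_P$ is concave in $P$. This set misses the open orthant $\{y:y_j>\theta_0\ \forall j\}$. Separation gives probability weights $\mu_j$ with $\sum_j\mu_jG_P(r_j)/G(r_j)\le\theta_0$ for all $P$.

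After a small perturbation, the weights are rational and there is a rational $\gamma>0$ such that

$$\kappa\max_{P\in\mathcal F}\sum_j\mu_j\frac{G_P(r_j)}{G(r_j)}<1-5\gamma .$$

Choose rationals $\hat g_j$ with $1-\gamma/2\le G(r_j)/\hat g_j\le1$. All these constants depend only on $\mathcal F$ and $\kappa$.

Given a Label Cover instance, form the list of $q$ pairs $(p_i,g_i)$ by repeating $(r_j,\hat g_j)$ a number of times within one of $\mu_jq$. Then (3) holds with a constant $\Gamma$ and with $M$ a constant multiple of $n^4$. The rounding changes the weighted average by at most $m/q$. Since $f$ is positively homogeneous, $\Phi_\kappa(f)=\kappa\Phi_1(f)$. For large $n$, Proposition 3 therefore gives

$$\Phi_1(f)\ge1-\gamma\ \text{ if satisfiable},\qquad\Phi_\kappa(f)\le1-5\gamma\ \text{ if unsatisfiable}.\tag{8}$$

An algorithm with inflation factor $\kappa$, applied to $F(x,z)=f(z)$ with $\epsilon=\gamma$, distinguishes the two cases. ∎

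Theorems 1 and 4 and Proposition 2 yield our main conclusion.

**Corollary 1** *Assume NP ⊄ BPP. For every fixed bounded marginal family, the infimum of attainable inflation factors is $\kappa(\mathcal F)$. It equals one if and only if $\mathcal F$ has a largest element in convex order. For mean zero, standard deviation $\sigma$ and support $[-\underline z,\bar z]$, it equals*

$$\sqrt{1+\tfrac12\ln\big(\underline z\,\bar z/\sigma^2\big)} .$$

The lower bound persists if the algorithm returns only the decision $\hat x$. To see this, take $X=[0,1]$, $F(x,z)=(1-3\gamma)x+f((1-x)z)$ and $\epsilon=\gamma^2$.

- In the satisfiable case, $Z_\kappa\le1-3\gamma$, and (8) gives $Z_1(\hat x)\ge1-3\gamma+2\gamma(1-\hat x)$. Hence $\hat x\ge1-\gamma/2$.
- In the unsatisfiable case, $(1-3\gamma)\hat x\le Z_1(\hat x)\le1-5\gamma+\gamma^2$. Hence $\hat x\le1-\gamma$.

We now show that the leading constant in Theorem 2 is also sharp.

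**Theorem 5** *Fix $\delta\in(0,1)$. For $\mathcal M(\infty,\infty)$, no algorithm has inflation factor at most $(1-\delta)\sqrt{\frac12\ln N}$ for all large $N$, unless NP ⊆ BPP.*

**Proof :** Fix a large integer $K$, and set

$$M=n^{K+7},\qquad p_-=n^{-K-2},\qquad p_+=1-p_-,\qquad D=K\ln n .$$

Then $N\le n^{K+11}$, and $Mp(1-p)\ge n^4$ on $[p_-,p_+]$.

Let $\tau(p)=\frac12\ln\frac p{1-p}$. On this interval, $\tau$ increases by at least $D+1$ in total, and by at most $1/(2n^4)$ between neighboring multiples of $1/M$. We can therefore find, in polynomial time, multiples $p_0<\dots<p_{q-1}$ in the interval whose consecutive $\tau$ values differ by between $D/q$ and $D/q+n^{-4}$.

Here $G(p_i)=\sqrt{p_i(1-p_i)}$. Choose rationals $g_i$ with $1\le g_i/G(p_i)\le1+1/n$, so that (3) holds with $\Gamma=1$. For $i\le j$,

$$\langle\psi_i,\psi_j\rangle=\frac{p_i(1-p_j)}{g_ig_j}\le e^{\tau(p_i)-\tau(p_j)}\le e^{-(j-i)D/q}.$$

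By (6),

$$\theta^2\le\|\bar\psi\|^2\le\frac1q\Big(1+\frac2{e^{D/q}-1}\Big)\le\frac1q+\frac2D .$$

Proposition 3 now gives

$$\Phi_1(f)\ge1-\frac2n\ \text{ if satisfiable},\qquad\Phi_1(f)\le(1+o(1))\sqrt{2/D}\ \text{ if unsatisfiable}.\tag{9}$$

For the stated factor $\kappa$, the unsatisfiable case has

$$\Phi_\kappa(f)\le(1-\delta)(1+o(1))\sqrt{(K+11)/K}.$$

This is at most $1-\delta/2$ when $K$ and $n$ are large. The tolerance $\epsilon=\delta/4$ then separates the two cases. ∎

## 5 Project Management

For projects with nonnegative durations we obtain an ordinary approximation ratio, with no additive tolerance. Consider an acyclic network in which arc $e$ has duration

$$t_e^0(x)+\sum_{k=1}^Nt_e^k(x)\tilde z_k .$$

The coefficients are affine in $x\in X$. The $\tilde z_k$ are independent, with distributions in $\mathcal M(a_k,b_k)$, where $a_k<\infty$ and $b_k\le\infty$ are part of the input. For every $x\in X$, we assume that $t_e^k(x)\ge0$ and that all durations are nonnegative when $z\ge-a$.

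Let $T(x,z)$ be the completion time, $Z(x)$ its worst case expectation, and $Z=\inf_XZ(x)$. Model (30) of [6], with nonnegative coefficients and durations, is the special case of one uncertainty per activity. An algorithm has *ratio* $\rho$ if it runs in polynomial time and, with probability at least $3/4$, returns $\hat x$ and $\hat Z$ with $Z(\hat x)\le\hat Z\le\rho Z$.

**Theorem 6**

(a) *There is an algorithm with ratio $\frac12\sqrt{\ln N}+6$.*

(b) *Fix $\delta\in(0,1)$. If activities may share an uncertainty, no algorithm has ratio $(1-\delta)\frac12\sqrt{\ln N}$ for all large $N$, unless NP ⊆ BPP.*

**Proof :** (a) Fix $x$ and omit it from the notation for now. Let $H(y)$ be the longest path length when arc $e$ has length $\sum_kt_e^ky_k$, and put $d_k=H(e_k)$. The function $H$ is monotone and sublinear. Since $t_e^0\ge\sum_kt_e^ka_k\ge0$,

$$T(z+y)\le T(z)+H(y),\qquad H(z+a)\le T(z),\qquad T(\kappa z)\le\kappa T(z)\ \ (\kappa\ge1).\tag{10}$$

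In particular, $H(a)\le T(0)\le Z(x)$.

Let $G_k$ be the function (2) for $\mathcal M(a_k,b_k)$, and let $\tilde\xi_k$ be the corresponding independent envelopes. Put $c_k=\min\{\sqrt N,Na_k\}$ and

$$B(x)=\mathrm ET(\min\{\tilde\xi,c\})+\sum_kd_k\,\mathrm E(\tilde\xi_k-c_k)^+,$$

where the minimum is componentwise. Convex order and (10) give $Z(x)\le\mathrm ET(\tilde\xi)\le B(x)$. We bound the two terms of $B(x)$ in turn.

Clip $\tilde\xi_k$ to $[-1,c_k]$ to obtain $\tilde y_k$, and let $m_k=\mathrm E\tilde y_k$. Negative values contribute at most one to $\mathrm E\tilde y_k^2$, and so does the first branch of (2). On the middle branch, $G_k'(p)\le1/(2\sqrt p)$. Hence

$$\mathrm E\tilde y_k^2\le2+\int_0^1\min\Big\{N,\frac1{4p}\Big\}dp\le3+\tfrac14\ln N .$$

Also $|m_k|\le\mathrm E\tilde\xi_k^+\le\min\{a_k,b_k\}$. With $\kappa_0=2+\frac12\sqrt{\ln N}$, the distribution of $(\tilde y_k-m_k)/\kappa_0$ therefore belongs to $\mathcal M(a_k,b_k)$. By monotonicity and (10),

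$$\mathrm ET(\min\{\tilde\xi,c\})\le\mathrm ET(\tilde y-m)+H(a)\le(\kappa_0+1)Z(x).$$

Next let $p_k=\mathrm P(\tilde\xi_k>c_k)$, so that $\mathrm E(\tilde\xi_k-c_k)^+=G_k(p_k)-c_kp_k$. The inequalities $c_kp_k\le G_k(p_k)\le\min\{\sqrt{p_k},a_k\}$ imply $p_k\le1/N$.

Give $\tilde z_k$ the two point distribution attaining $G_k(p_k)$, or set it to zero if $p_k=0$. With probability at least $p_k/e$, coordinate $k$ alone takes its high value. On that event, (10) gives $T(\tilde z)\ge d_kG_k(p_k)/p_k$. These events are disjoint and $T(\tilde z)\ge0$, so $\sum_kd_kG_k(p_k)\le eZ(x)$. Altogether,

$$Z(x)\le B(x)\le\big(\tfrac12\sqrt{\ln N}+3+e\big)Z(x).$$

It remains to minimize $B$. If $T(x,0)=0$ for some $x\in X$, then $H(a)=0$ there, so $Z(x)=0$ and we return this $x$. Otherwise the linear programming value $\min_XT(x,0)$ is at least $2^{-L}$, with $L$ polynomial in the input length. By (10),

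$$0\le T(x,\min\{\tilde\xi,c\})\le(N+1)T(x,0)\le(N+1)B(x).$$

The proof of Lemma 1 thus gives a polynomial sample that estimates $B(x)$ with relative error $\eta=1/(100N)$, uniformly on $X$. Each $d_k(x)$ is a longest path length with arc lengths affine in $x$, so minimizing the estimate is a linear program. Divide its value by $1-\eta$. Since $3+e<5.72$, the resulting ratio is at most $\frac12\sqrt{\ln N}+6$.

(b) Repeat the construction in Theorem 5 for $\mathcal M(1,\infty)$, with $p_+=1/n$ and $D=\frac12K\ln n$. For large $n$, $\tau$ still increases by at least $D+1$ on $[p_-,p_+]$. By (2), we still have $G(p)=\sqrt{p(1-p)}$ there. Hence (9) holds.

Use the network with completion time $T(z)=f(\mathbf 1+z)$. Every duration is a nonnegative multiple of a single $1+z_k$. Monotonicity and subadditivity give

$$f(z)\le T(z)\le f(z)+f(\mathbf 1),\qquad f(\mathbf 1)\le\max_i\frac{p_i}{g_i}\le\frac1{\sqrt{n-1}}.$$

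Thus $Z\ge1-2/n$ in the satisfiable case, and $Z\le(2+o(1))/\sqrt{K\ln n}$ in the unsatisfiable case. Since $\ln N\le(K+11)\ln n$, the stated ratio separates these cases when $K$ is large. ∎

## 6 Conclusions

For independent uncertainties, the bound $h$ of [6] leads to an optimal two-stage approximation when it is applied to the marginals and combined with sampling. On a fixed bounded support, this attains every inflation factor above an explicit constant. Unless NP ⊆ BPP, no efficient choice of decision rules, conic formulation or other algorithm improves that constant.

The lower bounds also apply to multiperiod models, which contain the two-stage model, but our algorithms do not cover several periods or chance constraints. The hard project networks let several activities share a primitive uncertainty. When each activity has its own, Theorem 6(a) still applies, and we leave open whether a constant ratio is attainable.
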